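# Exact node-by-node sampling of junction trees for partially exchangeable laws with bounded cliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Christmas tree algorithm of Olsson, Pavlenko and Rios grows a junction tree by inserting the nodes of a decomposable graph in turn. It has tractable transition probabilities and gives every junction tree a positive probability. We show that this probability can be prescribed exactly. For every clique–separator factorization law with bounded clique size and a bounded number of exchangeable node classes, we construct node-by-node kernels whose output has precisely that law. They can be sampled and evaluated in polynomial time, with a degree that depends on the two bounds. Unless P = NP, polynomial-time evaluation is impossible when either bound is dropped. We also give two kernels that need neither bound. The first reaches every one-node extension of every decomposable graph and, on graphs, runs in linear time. The second is the locally optimal proposal of sequential Monte Carlo. It costs $O(m\omega2^{\omega})$ operations on a graph with $m$ nodes and largest clique size $\omega$, and the base 2 is optimal under the strong exponential time hypothesis.

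## 1. Introduction

Bayesian inference on the structure of a graphical model calls for simulation from laws on decomposable graphs. The standard laws factorize over cliques and separators, see Bornn and Caron [2011] and Green and Thomas [2018]. They are usually explored by Markov chains that perturb the edges on a fixed node set, as in Giudici and Green [1999] and Green and Thomas [2013].

Olsson et al. [2018] instead grow the graph. Their Christmas tree algorithm (CTA) turns a junction tree on the nodes $1,\dots,m$ into one on $1,\dots,m+1$, keeping the old graph as an induced subgraph. Their main results are that repeated expansion can produce every junction tree and that each transition probability is tractable. The law of the output is left uncontrolled, and is corrected by the weights of a sequential Monte Carlo (SMC) scheme. They also identify tractable transition probabilities as the obstacle to working directly with graphs.

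Exact samplers of another kind have appeared since. Hébert-Johnson et al. [2023] count and uniformly generate the decomposable graphs on $p$ nodes, with any given bound on the clique size, in $O(p^7)$ arithmetic operations. Zou et al. [2026] treat logically definable classes of bounded treewidth, with node and edge weights determined by colors. Neither result allows the edges among specified nodes to be prescribed. Their samples can be revealed one node at a time, but this yields neither the transition probabilities nor a way to continue from a given graph. Counting decomposable graphs under general edge constraints is #P-complete, see Kijima et al. [2010].

Our main result, Theorem 2, combines exactness with the expansion and tractability properties of the CTA, for laws with bounded cliques and boundedly many node classes. It rests on a polynomial-time algorithm for the total weight of the decomposable graphs that induce a given graph on a given node set. Both the given graph and the number of remaining nodes may be large. Theorem 3 shows that evaluation becomes hard without either bound. For unrestricted laws we strengthen the CTA in two other ways. Theorem 1 removes the obstacle to working with graphs, and Theorem 6 provides the locally optimal SMC proposal.

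Section 2 fixes the notation. Section 3 presents the expansion kernels and the lower bounds, Section 4 the counting algorithm, and Section 5 the applications to SMC. Section 6 is a summary. The proofs are collected in Appendix A.

## 2. Preliminaries

**Graph theory and notation.** We write $[p]=\{1,\dots,p\}$ and $a+x=a\cup\{x\}$. A *clique* is a maximal complete set. For a graph $G$, let $e(G)$ be the number of edges, $\omega(G)$ the largest clique size, and $\kappa(G)$ the number of complete sets, including $\emptyset$. The *boundary* $\partial C$ of a node set $C$ consists of the nodes outside $C$ that have a neighbor in $C$. We use the convention $0^0=1$.

A *tree decomposition* of a graph is a tree whose vertices carry node sets, called *bags*. Every node and every edge must lie in a bag, and the bags containing a given node must form a subtree. Pairwise intersecting subtrees of a tree have a common vertex (the Helly property), so each complete set lies in a bag. A *junction tree* is a tree decomposition whose bags are the cliques, each used once. An order of the nodes is *perfect* if, for each $x$, the set $s_x$ of earlier neighbors of $x$ is complete.

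The following conditions are equivalent, and each defines the *decomposable* graphs (Blair and Peyton [1993], Lauritzen [1996]):

- there is no chordless cycle of length at least four;
- there is a junction tree;
- there is a tree decomposition with complete bags;
- there is a perfect order.

A perfect order can be found in linear time (Tarjan and Yannakakis [1984]).

Let $\mathcal G_p$ be the set of decomposable graphs on $[p]$ and $\mathcal T_p$ the set of their junction trees. The graph of a tree $T$ is $g(T)$, and $\mu(G)$ is the number of junction trees of $G$. Thomas and Green [2009] compute $\mu(G)$ and draw a uniform junction tree of $G$, both in polynomial time.

**Graph laws.** Given *potentials* $\varphi\ge0$ and $\psi>0$ on the subsets of $[p]$, put

$$\gamma(G)=\frac{\prod_c\varphi(c)}{\prod_{(c,c')}\psi(c\cap c')},$$

where the products run over the cliques and the edges of a junction tree of $G$. We assume that $\gamma$ is not identically zero on $\mathcal G_p$. The distribution $\pi\propto\gamma$ on $\mathcal G_p$ is a *clique–separator factorization law*, or simply a *law*.

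**Definition 1.** A law has *width $w$* if $\varphi(a)=0$ whenever $|a|>w$. It has *$q$ classes* if $[p]$ is partitioned into $q$ given sets such that $\varphi(a)$ and $\psi(a)$ depend only on how many nodes of $a$ lie in each.

The uniform law on $\{G\in\mathcal G_p:\omega(G)\le w\}$ has width $w$ and one class. So has the restriction to this set of any prior whose potentials depend only on size.

Put $\lambda=\varphi/\psi$, and define $\xi$ recursively by $\psi(a)=\prod_{b\subseteq a}\xi(b)$. In any tree decomposition of $G$ with complete bags, the bags containing a given complete set form a subtree, which has one more vertex than it has edges. Therefore

$$\gamma_0(G):=\prod_{a\text{ complete}}\xi(a)=\frac{\prod_{\text{bags }b}\psi(b)}{\prod_{\text{tree edges }(b,b')}\psi(b\cap b')},\qquad \gamma(G)=\gamma_0(G)\prod_{\text{cliques }c}\lambda(c).\tag{1}$$

An arithmetic operation, an evaluation of a potential and a Bernoulli draw each count as one operation.

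## 3. Junction tree expansion

Throughout, $H\in\mathcal G_m$ and $v=m+1$. For $N\subseteq[m]$, let $H+N$ be the graph obtained by adding $v$ with neighborhood $N$. We call $N$ *admissible* if $H+N$ is decomposable. A kernel $Q_m$ that moves $H$ to such graphs lifts to junction trees by

$$K_m(T,T_+)=\frac{Q_m(g(T),g(T_+))}{\mu(g(T_+))}.\tag{2}$$

That is, we expand the graph and then draw a uniform junction tree of the result. All our kernels have this form.

### 3.1. Random sampling of neighborhoods

We begin with a kernel that does not refer to a target law. It scans the nodes of $H$ and tosses a coin whenever the current node can be joined to $v$.

```
Input: H in G_m, α in (0,1)
Output: H + N
1  find a perfect order of H by a fixed linear-time rule; N := ∅
2  for each node x, in this order
3      a := N ∩ s_x
4      if a = s_x then give x a new label l(x) and set d(l(x)) := |a|
5      else l(x) := l(y), for any y in s_x \ a
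6      if d(l(x)) = |a| then
7          with probability α, add x to N and increase d(l(x)) by 1
8  return H + N
```
**Algorithm 1:** The linear-time kernel $Q^\alpha_m$.

**Theorem 1.** *For every $H\in\mathcal G_m$ the following hold.*

I) *The possible outputs of Algorithm 1 are exactly the graphs $H+N$ with $N$ admissible.*

II) *Each output arises from a unique run. If that run reaches line 7 exactly $j$ times, then $Q_m^\alpha(H,H+N)=\alpha^{|N|}(1-\alpha)^{j-|N|}$.*

III) *Sampling from and evaluating $Q^\alpha_m(H,\cdot)$ take $O(m+e(H))$ operations.*

A graph determines all the graphs that precede it in the expansion. The lifted chain therefore produces a tree $T\in\mathcal T_p$ with graph $G$ with the explicit positive probability

$$\frac1{\mu(G)}\prod_{m<p}Q_m^\alpha\big(G[[m]],G[[m+1]]\big).$$

**Example 1.** One step of the CTA need not reach every extension. Let $T$ be the path $\{1\}-\{2\}-\{3\}$. To join node 4 to nodes 1 and 3, the CTA must select the whole path, and it then joins 4 to 2 as well. Algorithm 1 chooses $N=\{1,3\}$ with probability $\alpha^2(1-\alpha)$.

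The admissible sets are the monophonically convex sets studied by Farber and Jamison [1986]. Line 6 is a constant-time form of the question whether a single edge may be added, as in Giudici and Green [1999]. Deterministic node insertion is studied by Berry et al. [2006].

### 3.2. The exact kernel

Let $\pi$ be a law on $\mathcal G_p$, and let $\pi_m$ be the distribution of $G[[m]]$ when $G\sim\pi$. Any procedure that adds the nodes $1,\dots,p$ in turn, never changes an old edge and ends with law $\pi$ must move between graphs with the probabilities

$$Q^*_m(H,H+N)=\frac{\pi_{m+1}(H+N)}{\pi_m(H)}.\tag{3}$$

If $\pi_m(H)=0$, we let $Q_m^*$ add an isolated node. Denote the lift (2) of $Q^*_m$ by $K_m^*$. These kernels depend on the final size $p$.

The difficulty is to compute (3). For graphs $L\subseteq M$ on a common node set $X\subseteq[p]$, define

$$Z(L,M)=\sum_{G\in\mathcal G_p:\;L\subseteq G[X]\subseteq M}\gamma(G).$$

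Section 4 shows how to evaluate this sum, and Algorithm 2 uses it as a subroutine.

```
Input: T in T_m such that H = g(T) has π_m(H) > 0
Output: T+ ~ K*_m(T, ·)
1  L := H + ∅;  M := H + [m]
2  for x = 1, ..., m
3      let L' be L with the edge {x, v} added
4      with probability Z(L', M) / Z(L, M), set L := L'
5      otherwise delete the edge {x, v} from M
6  return a uniform junction tree of L
```
**Algorithm 2:** The exact transition kernel.

**Theorem 2.** *Fix integers $w,q\ge1$, and let $\pi$ be a law on $\mathcal G_p$ with width $w$ and $q$ classes. Start from the only tree $T_1\in\mathcal T_1$ and apply Algorithm 2 repeatedly to obtain $T_2,\dots,T_p$. Then:*

I) *$T_{m+1}\in\mathcal T_{m+1}$, and $g(T_m)$ is an induced subgraph of $g(T_{m+1})$.*

II) *The transition kernels are $K^*_m$, and $T_m$ has the distribution*
$$P_m(T)=\frac{\pi_m(g(T))}{\mu(g(T))}.$$
*In particular, $g(T_p)$ has exactly the law $\pi$.*

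III) *For all $m$, $T$ and $T_+$, sampling from $K_m^*(T,\cdot)$ and evaluating $K^*_m(T,T_+)$ and $P_m(T)$ take a number of operations polynomial in $p$. The degree depends only on $w$ and $q$.*

**Example 2.** Let $\pi$ be uniform on the seven forests on three nodes, so that $w=2$. The edge $\{1,2\}$ is drawn with probability $3/7$. Node 3 then has three equally likely neighborhoods if this edge is present, and four if it is absent.

### 3.3. The limits of exact expansion

Under the uniform law on all of $\mathcal G_{m+1}$, the last transition probability is $1/\operatorname{ext}(H)$, where $\operatorname{ext}(H)$ is the number of admissible sets. This law has one class but unbounded width.

**Theorem 3.**

I) *Computing $\operatorname{ext}(H)$ is #P-hard.*

II) *A fully polynomial randomized approximation scheme for $\operatorname{ext}(H)$ would give one for the number of independent sets in a bipartite graph.*

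III) *Under the strong exponential time hypothesis (SETH), there is no $\varepsilon>0$ for which $\operatorname{ext}(H)$ can be computed in time $(2-\varepsilon)^{\omega(H)}m^{O(1)}$.*

IV) *For laws of width 3 with integer potentials and no bound on the number of classes, evaluating (3) is NP-hard.*

By I and IV, polynomial-time evaluation in Theorem 2 needs both bounds unless P = NP.

## 4. Counting decomposable graphs with a prescribed induced subgraph

Fix a law with width $w$ and $q$ classes, and graphs $L\subseteq M$ on $X$. The nodes outside $X$ can connect distant parts of $M$, so a tree decomposition of $M$ need not extend to one of $G$. We therefore cut $G$ into small blocks and count the ways of assembling them by a determinant. The resulting formula does factorize along a tree decomposition of $M$.

The *letter* of a node is the node itself if it lies in $X$, and its class otherwise. Let $p_\ell$ be the number of nodes with letter $\ell$. The *type* of a node set is the vector $\tau$ of its letter multiplicities. The potentials are functions of the type. A type is *allowed* if it is the type of a set $a$ such that $|a|\le w$ and $a\cap X$ is complete in $M$. Factorials and binomial coefficients of types are products over the letters.

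A *kind* is a triple $k=(\sigma_k,\iota_k,\epsilon_k)$, where $\sigma_k$ and $\iota_k\ne0$ are types, $\beta_k=\sigma_k+\iota_k$ is allowed, and $\epsilon_k\in\{0,1\}$. It describes a complete block of type $\iota_k$ attached to a complete set of type $\sigma_k$. The mark $\epsilon_k=1$ requires their union to be a clique. Define

$$u_k=(-1)^{|\iota_k|-1}\frac{\psi(\beta_k)}{\psi(\sigma_k)}\big(\lambda(\beta_k)-1\big)^{\epsilon_k},\qquad \eta(k,\tau)=\binom{\beta_k}{\tau}-\binom{\sigma_k}{\tau}-\epsilon_k\mathbf 1\{\tau=\beta_k\},$$

where $|\iota_k|$ is the sum of the entries of $\iota_k$. Let $e_k$ be the number of edges of $L$ whose ends both occur in $\beta_k$ but do not both occur in $\sigma_k$.

We sum over vectors $n=(n_k)$ of nonnegative integers satisfying

$$\sum_kn_k\iota_k(\ell)=p_\ell\quad\text{for every letter }\ell,\qquad\sum_kn_ke_k=e(L),\tag{4}$$

and over *heights* $h_\tau\in\{0,\dots,p\}$, one for each allowed type. Given $n$ and $h$, put

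$$r_\tau=\sum_{k:\sigma_k=\tau}n_k,\qquad A_\tau=\sum_kn_k\eta(k,\tau),\qquad B_\tau=\sum_kn_k\eta(k,\tau)\mathbf 1\{h_{\sigma_k}=h_\tau-1\},\tag{5}$$

and

$$\Phi_\tau=\begin{cases}\mathbf 1\{h_\tau=0\},&\text{if }\tau=0\text{ or }r_\tau=0,\\ A_\tau^{r_\tau-1}B_\tau,&\text{otherwise.}\end{cases}$$

**Theorem 4.** *With this notation,*

$$Z(L,M)=\psi(\emptyset)\Big(\prod_\ell p_\ell!\Big)\sum_{n\text{ satisfying (4)}}\;\sum_h\;\prod_k\frac{(u_k/\iota_k!)^{n_k}}{n_k!}\prod_{\tau\text{ allowed}}\Phi_\tau.\tag{6}$$

**Theorem 5.** *Suppose that a tree decomposition of $M$ is given, with $O(p)$ bags of size at most $w+1$. Then $Z(L,M)$ can be computed in $(2^wp)^{O(t)}$ operations, where $t=2^{w+1}\binom{w+q}{q}$. For fixed $w$ and $q$ and rational potentials, the bit complexity is polynomial as well.*

**Example 3.** Take $X=\emptyset$, $q=1$, $p=w=2$ and unit potentials. Three vectors $n$ contribute to (6). Two unattached singletons give $1$, one block of size two gives $-1$, and one singleton attached to another gives $2$. The total is $|\mathcal G_2|=2$.

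The alternating signs are in the spirit of the count of acyclic digraphs by Robinson [1973]. They take the place of a canonical decomposition, such as the one used by Hébert-Johnson et al. [2023]. The factors $\Phi_\tau$ come from a weighted multitype Cayley formula, see Knuth [1968] and Bernardi and Morales [2014]. We derive the version that we need.

## 5. Applications

An SMC scheme with unnormalized targets $F_m$ on $\mathcal T_m$, forward kernels $K_m$ and reversed kernels $R_m$ uses the incremental weights

$$\frac{F_{m+1}(T_+)\,R_m(T_+,T)}{F_m(T)\,K_m(T,T_+)}.\tag{7}$$

For our kernels, we let $R_m$ delete $v$ from the graph and draw a uniform junction tree of what remains. In the setting of Theorem 2, the choice $F_m=P_m$ and $K_m=K_m^*$ makes every weight equal to one.

Posterior laws usually do not have few classes. For a general law one takes $F_m(T)=\gamma(g(T))/\mu(g(T))$. The *locally optimal* proposal, in the sense of Doucet et al. [2000], is then

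$$Q^\circ_m(H,H+N)=\frac{\gamma(H+N)}{\gamma(H)\,\Gamma(H)},\qquad\Gamma(H)=\sum_{N\text{ admissible}}\frac{\gamma(H+N)}{\gamma(H)}.$$

**Theorem 6.** *Let $\varphi\ge0$ and $\psi>0$ be arbitrary, and let $H\in\mathcal G_m$ satisfy $\gamma(H)>0$.*

I) *The number $\Gamma(H)$ can be computed in $O(\omega(H)\kappa(H))$ operations, and $\kappa(H)\le m2^{\omega(H)}$. If $\Gamma(H)>0$, the same bound holds for sampling from and evaluating $Q^\circ_m(H,\cdot)$.*

II) *Suppose that $\varphi>0$. Every deterministic algorithm that computes $\Gamma(H)$ for all positive potentials, and learns $\varphi$ only by evaluating it, makes at least $\kappa(H)$ evaluations.*

III) *Suppose that $\varphi>0$ and that $T$ is drawn proportionally to $F_m$. Consider all pairs of kernels on junction trees in which $K_m$ keeps $g(T)$ as an induced subgraph and $R_m(T_+,T)>0$ implies $K_m(T,T_+)>0$. Among them, the lift of $Q^\circ_m$ with our reversed kernel minimizes the variance of (7).*

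Part III includes the CTA and its reversed version among the competitors. By Theorem 3 III, under SETH the base 2 in part I cannot be lowered, even for unit potentials.

The closest work on this problem concerns maximization with additive node weights. Cardinal et al. [2018] find a maximum-weight convex set of a decomposable graph. The preprint arXiv:2612.22162 uses dynamic programming on a clique tree for a version with a cardinality constraint. Theorem 6 concerns summation and sampling with arbitrary clique and separator potentials.

## 6. Summary

For laws with bounded cliques and boundedly many node classes, node-by-node expansion can be made exact while its transition probabilities remain computable in polynomial time. Unless P = NP, both bounds are needed. Without them, one can still reach every extension of a graph in linear time, and sample the locally optimal proposal at a cost nearly linear in the number of complete sets.

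The polynomial in Theorem 2 has high degree, so that theorem is a complexity result, and Theorems 1 and 6 are the ones suited to implementation. We leave open whether the degree can be made independent of $w$.

## Appendix A

**Lemma 1.** *A set $N$ is admissible if and only if every component of $H-N$ has a complete boundary in $H$.*

*Proof.* A chordless cycle of length at least four in $H+N$ must pass through $v$. It consists of $v$, two nonadjacent nodes of $N$, and a path within one component of $H-N$. The boundary of that component is not complete. Conversely, suppose that the boundary of a component contains two nonadjacent nodes. A shortest path between them through the component forms a chordless cycle together with $v$. □

**Proof of Theorem 1.** Let $H_i$ be induced by the first $i$ nodes of the order, and let $N_i$ be the set of those accepted into $N$. We show by induction that $N_i$ is admissible for $H_i$, that the labels of the rejected nodes identify the components of $H_i-N_i$, and that $d$ records the sizes of their boundaries in $H_i$.

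Let $x$ be the next node and put $a=N_i\cap s_x$. Suppose first that $a=s_x$. Rejecting $x$ creates the component $\{x\}$ with the complete boundary $s_x$. Accepting $x$ changes no component and no boundary.

Suppose next that $a\ne s_x$. The complete set $s_x\setminus a$ lies in a single component $D$, and $a\subseteq\partial D$. Rejecting $x$ adds it to $D$ and changes no boundary. Accepting $x$ only replaces $\partial D$ by $\partial D+x$. This set is complete exactly when $\partial D\subseteq s_x$, that is, when $|\partial D|=|a|$.

By Lemma 1, rejection always preserves admissibility, and acceptance does so exactly when the test on line 6 succeeds. This completes the induction. Every admissible set restricts to an admissible set of each $H_i$, so it is produced by exactly one run. This proves I and II.

Processing $x$ costs $O(1+|s_x|)$ operations. To evaluate the probability of a given $N$, we replay the run with the outcomes that $N$ dictates, and return zero if this is impossible. This proves III. □

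**Lemma 2.** *Let $G$ be decomposable, $C$ a nonempty connected set, and $s\subseteq\partial C$ a complete set. Let $C^*$ consist of the nodes of $C$ adjacent to all of $s$. Then $C^*$ is nonempty and connected, and*
$$\sum_{\emptyset\ne I\subseteq C^*,\;I\text{ complete}}(-1)^{|I|-1}=1.$$

*Proof.* In a junction tree, the cliques meeting $C$ form a subtree, and so do the cliques containing a given $y\in s$. These subtrees intersect pairwise. By the Helly property some clique contains $s$ and meets $C$, so $C^*\neq\emptyset$.

Take a shortest path in $C$ between two nodes of $C^*$. If some $y\in s$ were not adjacent to a node of this path, then $y$ and the segment between its nearest neighbors on either side would form a chordless cycle. Hence the path lies in $C^*$.

Finally, take a perfect order of $G[C^*]$. The complete sets with last node $x$ contribute $\sum_{a\subseteq s_x}(-1)^{|a|}=\mathbf 1\{s_x=\emptyset\}$. Inserting the nodes in a perfect order never merges components. So the number of nodes with $s_x=\emptyset$ is the number of components, which is one. □

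**Definition 2.** A *layering* of a node set consists of a partition into nonempty *blocks*, a rooted forest on the blocks, and a *base* $s(I)$ for each block $I$. Writing $b(I)=s(I)\cup I$ for the *bag* of $I$, we require that

- $s(I)=\emptyset$ if $I$ is a root;
- $s(I)\subseteq b(J)$ and $s(I)\cap J\ne\emptyset$ if $I$ has parent $J$.

The *graph* of the layering joins two nodes when they share a bag. A block $I$ is *maximal* if no child of $I$ has base $b(I)$. We write $C(I)$ for the union of $I$ and its descendants.

**Lemma 3.** *The graph $G$ of a layering is decomposable. Each $C(I)$ is connected and has boundary $s(I)$. The map $I\mapsto b(I)$ is a bijection from the maximal blocks to the cliques of $G$.*

*Proof.* Place an empty bag above the roots. A node of $I$ lies in $b(I)$. Any other bag containing that node has it in its base, and hence shares it with the parent bag. The bags containing the node thus form a subtree with top $I$. So we have a tree decomposition with complete bags, and $G$ is decomposable.

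The set $C(I)$ is connected, because every block is complete and every non-root block has an edge to its parent. A node of $\partial C(I)$ occurs both in a bag of the subtree rooted at $I$ and in a bag outside it, so it lies in $s(I)$. Conversely, all of $s(I)$ is adjacent to $I$.

Every clique is a bag. Suppose that $b(I)\subseteq b(I')$ with $I'\ne I$. Then $I'$ is a descendant of $I$, so the inclusion is strict, and the child of $I$ on the path to $I'$ has base $b(I)$. Conversely, a child with base $b(I)$ has a strictly larger bag. □

A *marked layering* is a layering in which an arbitrary set of maximal blocks is marked. Let $\epsilon(I)\in\{0,1\}$ indicate a mark, and put

$$u(I)=(-1)^{|I|-1}\frac{\psi(b(I))}{\psi(s(I))}\big(\lambda(b(I))-1\big)^{\epsilon(I)}.$$

**Lemma 4.** *For every decomposable $G$ we have $\gamma(G)=\psi(\emptyset)\sum\prod_Iu(I)$, where the sum runs over the marked layerings with graph $G$.*

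*Proof.* Fix a layering with graph $G$. By Lemma 3, summing over the marks gives a factor $1+(\lambda(c)-1)=\lambda(c)$ for each clique $c$. By (1), applied to the tree decomposition in the proof of Lemma 3,
$$\psi(\emptyset)\prod_I\frac{\psi(b(I))}{\psi(s(I))}=\gamma_0(G).$$
The layering therefore contributes $\gamma(G)\prod_I(-1)^{|I|-1}$. It remains to show that these signs sum to one.

Consider the following recursion, started from each component of $G$. In the current set $C$, choose a nonempty complete set $I\subseteq C$ whose nodes are adjacent to all of $\partial C$. Give it the base $\partial C$, and obtain its children by continuing in each component of $G[C\setminus I]$.

By Lemma 3, the sets $C(I')$ for the children $I'$ of a block $I$ are the components of $G[C(I)\setminus I]$, and those for the roots are the components of $G$. So every layering with graph $G$ arises from exactly one family of choices.

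Conversely, take any family of choices. A component $C'$ of $G[C\setminus I]$ satisfies $\partial C'\subseteq\partial C\cup I$, and $\partial C'$ meets $I$ because $C$ is connected. We thus obtain a layering, and by induction its bags are complete in $G$. The two ends of an edge stay in a common current set until at least one is chosen. If only one is chosen, it lies in the boundary of every later set containing the other. Hence every edge lies in a bag, and the layering has graph $G$.

By induction on $|C|$, the signed sum over the choices that follow $I$ is one. By Lemma 2, the signed sum over $I$ is then one too. □

We use the directed matrix-tree theorem in the following form (Tutte [1948], Chaiken [1982]). Let $D$ and $D_0$ be disjoint finite sets, and let $y_{ij}$ be numbers indexed by $i\in D$ and $j\in D\cup D_0$. Then

$$\sum_f\prod_{i\in D}y_{i,f(i)}=\det\Big(\delta_{ij}\sum_{l\in D\cup D_0}y_{il}-y_{ij}\Big)_{i,j\in D},\tag{8}$$

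where $f$ ranges over the maps $D\to D\cup D_0$ without cycles or fixed points.

**Proof of Theorem 4.** Only graphs with $\omega(G)\le w$ contribute to $Z(L,M)$. We expand their weights by Lemma 4. To a block we associate the type of its base, its own type and its mark.

The graph $G$ of a marked layering satisfies $\omega(G)\le w$ and $G[X]\subseteq M$ exactly when all these triples are kinds. Let $n_k$ be the number of blocks of kind $k$. Each edge of $G$ is contained in the bag, but not in the base, of exactly one block. So $\sum_kn_ke_k$ counts the edges of $L$ present in $G$, and $L\subseteq G[X]$ is equivalent to the second equation of (4). The product of the block weights is $\prod_ku_k^{n_k}$.

It remains to count the marked layerings with a given vector $n$. The number of ways to partition $[p]$ into blocks and assign their kinds is

$$\frac{\prod_\ell p_\ell!}{\prod_kn_k!\,(\iota_k!)^{n_k}}.\tag{9}$$

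Fix one such choice. Write $k(I)$ for the kind of $I$, and $\sigma(I)=\sigma_{k(I)}$. The roots must be exactly the blocks with $\sigma(I)=0$.

Given the forest, choose the bases from the roots downwards. The base of a child $I$ of $J$ is a subset of $b(J)$ of type $\sigma(I)$ that meets $J$, and it must differ from $b(J)$ if $J$ is marked. There are $y_{IJ}=\eta(k(J),\sigma(I))$ such subsets, whatever the earlier choices were. By (8), the number of forests with bases is $\det(\Delta-Y)$. Here both matrices are indexed by the non-root blocks, $Y=(y_{IJ})$, and $\Delta$ is diagonal with entries $A_{\sigma(I)}$.

Let $\Theta=\{\tau\ne0:r_\tau>0\}$, and let $\mathcal V$ be the space of column vectors whose entry at $I$ depends only on $\sigma(I)$. The matrix $\Delta$ preserves $\mathcal V$, and $Y$ maps every vector into $\mathcal V$. On the quotient by $\mathcal V$, the matrix $\Delta-Y$ therefore acts as $\Delta$, with determinant $\prod_{\tau\in\Theta}A_\tau^{r_\tau-1}$. On $\mathcal V$ it acts by the matrix

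$$(\delta_{\tau\sigma}A_\tau-A_{\tau\sigma})_{\tau,\sigma\in\Theta},\qquad A_{\tau\sigma}=\sum_{k:\sigma_k=\sigma}n_k\eta(k,\tau).$$

Since $A_\tau=\sum_{\sigma\in\Theta\cup\{0\}}A_{\tau\sigma}$, a second application of (8) gives

$$\det(\Delta-Y)=\prod_{\tau\in\Theta}A_\tau^{r_\tau-1}\sum_f\prod_{\tau\in\Theta}A_{\tau,f(\tau)},$$

where $f$ ranges over the acyclic maps $\Theta\to\Theta\cup\{0\}$.

Group these maps by the vector $h$, where $h_\tau$ is the number of steps from $\tau$ to $0$, and $h_\tau=0$ outside $\Theta$. All entries are at most $|\Theta|\le p$. Given a vector $h$ that vanishes outside $\Theta$, a map $f$ is acyclic with this vector exactly when $h_{f(\tau)}=h_\tau-1$ for all $\tau\in\Theta$. These maps contribute $\prod_{\tau\in\Theta}B_\tau$ to the last sum. Thus $\det(\Delta-Y)=\sum_h\prod_\tau\Phi_\tau$. Multiplying by (9) and by the weights gives (6). □

**Proof of Theorem 5.** Root the tree decomposition of $M$. An allowed type is *present* at a vertex $z$ if its letters from $X$ lie in the bag of $z$. A letter is present if it is a class or lies in that bag. Each allowed type and each letter is present on a nonempty subtree. At most $t$ types are present at any vertex. Assign each kind $k$ a *home*, namely a vertex where $\beta_k$ is present. A vertex is the home of at most $2t^2$ kinds.

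Call the sums over $k$ in (4) and (5) *counters*. A counter is present wherever its type or letter is, and the edge counter is present everywhere. So $O(t)$ counters are present at each vertex. The term contributed to a counter by a kind $k$ has three properties:

- it is a nonnegative integer;
- it is zero unless the counter is present at the home of $k$;
- it depends only on $n_k$ and the heights of types present at that home.

The last two properties hold because $\sigma_k,\iota_k\le\beta_k$, and because $\eta(k,\tau)=0$ unless $\tau\le\beta_k$.

If (4) holds, then $\sum_kn_k\le p$ and every counter is at most $2^wp$. We may therefore discard partial assignments in which a counter exceeds $2^wp$, or in which the counter of a letter $\ell$ exceeds $p_\ell$.

A type or letter is *finished* at $z$ if it is present at a descendant of $z$ but not at $z$. It is then present only in the subtree of one child of $z$, and all contributions to its counters come from that subtree.

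We keep a table at $z$, indexed by the heights of the present types and by values of the present counters. An entry is a sum over the $n_k$ with homes in the subtree of $z$ and over the heights of the finished types. We require that these kinds contribute the indexed counter values, and that the finished letters satisfy (4). The summand is the product of the factors of (6) that belong to these kinds and to the finished types.

The table at $z$ is computed in four steps.

1. In the table of each child, consider the types and letters that are not present at $z$. Multiply by $\Phi_\tau$ for these types, impose (4) for these letters, and sum out their indices.
2. Introduce the types and letters present at $z$ but not at the child, with arbitrary heights and zero counters. They are present nowhere in the subtree of the child, so they do not affect its entries.
3. For each fixed vector of heights, convolve the children's tables in the counter indices. At a leaf, start with the value one at zero counters.
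4. For each kind with home $z$, sum over $0\le n_k\le p$, shifting the counters and multiplying by $(u_k/\iota_k!)^{n_k}/n_k!$.

The three properties above show that these steps produce the table as defined. At the root we apply the remaining factors $\Phi_\tau$ and the remaining equations of (4), and sum all entries. This gives the double sum in (6). Each table has $(2^wp)^{O(t)}$ entries, and each convolution is at most quadratic in that number. The operation bound follows.

Finally, fix $w$ and $q$ and let the potentials be rational. The $u_k$ take boundedly many values; let $d$ be a common denominator. Every retained term has $\sum_kn_k\le p$, so $p!\,(w!\,d)^p$ is a common denominator for all terms. The number of terms and the absolute value of each are at most exponential in a polynomial of the input length. All entries thus have polynomial bit length. □

**Proof of Theorem 2.** Let $Z=\sum_{G\in\mathcal G_p}\gamma(G)$, which is the case $X=\emptyset$ of Theorem 5. If $\omega(H)>w$, then $\pi_m(H)=0$. Otherwise $\pi_m(H)=Z(H,H)/Z$, and Theorem 5 applies with a junction tree of $H$. Hence $P_m$ and $K^*_m$ can be evaluated with polynomially many operations.

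In Algorithm 2, adding $v$ to every bag of $T$ gives a tree decomposition, with bags of size at most $w+1$, of each graph $M$ that occurs. So the algorithm also takes polynomially many operations.

The current value $Z(L,M)$ is the sum of the values for the two outcomes on lines 4 and 5, and each outcome is chosen in proportion to its value. The value starts at $Z(H,H)$, stays positive, and ends at $Z(H+N,H+N)$. In particular, $H+N$ is an induced subgraph of a decomposable graph, which proves I. The probabilities telescope to (3), so the transition kernel is $K_m^*$, and III follows. Multiplying (3) along the unique sequence of graphs leading to $H$ gives $\pi_m(H)$. The junction tree is uniform given its graph, which proves II. □

**Proof of Theorem 3.** Let $B$ be a bipartite graph with parts $Y$ and $Y'$, and write $s_x\subseteq Y$ for the neighborhood of $x\in Y'$. Grouping the independent sets of $B$ by the subset $a$ of $Y$ that they omit, we see that their number is

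$$i(B)=\sum_{a\subseteq Y}2^{|\{x\in Y':\,s_x\subseteq a\}|}.$$

Let $Y_j$ be $Y$ together with $j$ new nodes, and form $H_j$ from $B$ by making $Y_j$ complete. Listing $Y_j$ before $Y'$ gives a perfect order, so $H_j$ is decomposable.

Write $N=a\cup I$ with $a\subseteq Y_j$ and $I\subseteq Y'$, and put $I_a=\{x\in I:s_x\not\subseteq a\}$. If $a\ne Y_j$, the component of $H_j-N$ containing $Y_j\setminus a$ has boundary $a\cup I_a$. Every other component is a single node of $Y'$ and has a complete boundary. By Lemma 1, $N$ is admissible exactly when $I_a=\emptyset$, or $I_a=\{x\}$ with $a\subsetneq s_x$.

The first case gives $2^ji(B)$ sets. The second forces $a\subseteq Y$, so it gives a number $c(B)\le2^{|Y|+|Y'|}$ that does not depend on $j$. Therefore

$$\operatorname{ext}(H_j)=2^ji(B)+c(B).\tag{10}$$

I) By (10), $i(B)=\operatorname{ext}(H_1)-\operatorname{ext}(H_0)$. Computing $i(B)$ is #P-complete (Provan and Ball [1983]).

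II) For $j=|Y|+|Y'|+\lceil\log_2(1/\varepsilon)\rceil$, the number $2^{-j}\operatorname{ext}(H_j)$ is within $\varepsilon$ of $i(B)\ge1$.

III) We use the following result of Cygan et al. [2016]. Under SETH, for no $\varepsilon>0$ can the minimum size of a hitting set, for a set family on $n$ elements, be computed in time $(2-\varepsilon)^n$ times a polynomial in the input length.

Given a family on a set $Y$ of size $n$, let $Y'$ contain $n+1$ nodes with neighborhood $\{y\}$ for each $y\in Y$, and $(n+1)^2$ nodes with neighborhood $s$ for each member $s$ of the family. With $\theta=2^{n+1}$,

$$i(B)=\sum_{a\subseteq Y}\theta^{\,|a|+(n+1)\nu(a)},$$

where $\nu(a)$ is the number of members contained in $a$. The sum has fewer than $\theta$ terms. For $l\le n$, the digit of $\theta^l$ in base $\theta$ therefore counts the sets of size $l$ that contain no member. These are the complements of the hitting sets of size $n-l$. Since $\omega(H_0),\omega(H_1)\le n+1$, the claim follows from (10).

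IV) Given a graph $F$ on $[p]$ with $p\ge3$, let $\theta=2^{p^2}$ and $\psi(a)=\theta^{e(F[a])}$. Let $\varphi(a)=\psi(a)$ for $|a|\le3$, and $\varphi(a)=0$ otherwise. If $\omega(G)\le3$, then by (1), $\gamma(G)$ is $\theta$ raised to the number of edges common to $G$ and $F$.

A perfect order shows that such a $G$ has at most $2p-3$ edges. Equality holds exactly for the 2-trees, the graphs built from an edge by repeatedly joining a new node to both ends of an existing edge. As $|\mathcal G_p|<\theta$, the total weight $Z$ is at least $\theta^{2p-3}$ exactly when $F$ has a spanning 2-tree. Deciding this is NP-complete, see Cai and Maffray [1993]. The product of (3) along the edgeless graphs is $1/Z$, so evaluating (3) decides it. □

For the last proof, fix a perfect order of $H$. Take singleton blocks with bases $s_x$, and let the parent of $x$ be the last node of $s_x$ when $s_x\neq\emptyset$. This is a layering with graph $H$. Write $b_x=s_x+x$ and $C_x=C(\{x\})$. Given $N$, call $y$ *active* if $N\cap C_y\ne\emptyset$, and *strained* if it is active and $s_y\not\subseteq N$.

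**Lemma 5.** *A set $N$ is admissible if and only if every node $x$ has at most one strained child, and any such child $y$ satisfies $N\cap b_x\subseteq s_y$.*

*Proof.* Let $N$ be admissible and let $y$ be a strained child of $x$. The nonempty complete set $b_x\setminus N$ lies in one component $D$ of $H-N$, and $N\cap b_x\subseteq\partial D$. By Lemma 3, there is a path from $s_y\setminus N$ through $C_y$ to $N\cap C_y$. Its first node in $N$ lies in $\partial D\cap C_y$. Since $\partial D$ is complete, $N\cap b_x\subseteq\partial C_y=s_y$. A second strained child $y'$ would give a node of $\partial D$ in $C_{y'}$. This is impossible, because no edge joins $C_y$ to $C_{y'}$.

Conversely, assume the condition. Let $D$ be a component of $H-N$, with first node $y_0$. Then $s_{y_0}\subseteq N$ and $D\subseteq C_{y_0}$, so $\partial D\subseteq s_{y_0}\cup C_{y_0}$.

Take $z\in\partial D\cap C_{y_0}$, and any $y\ne y_0$ on the forest path from $y_0$ to $z$. Then $y$ is active. There is a path in $H$ from $y_0$ to $z$ whose nodes other than $z$ lie in $D$. It enters $C_y$ from a node of $s_y\cap D$, so $y$ is strained.

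All of $\partial D\setminus s_{y_0}$ therefore lies on the chain $y_0,y_1,\dots,y_l$ obtained by following strained children. The sets $N\cap b_{y_i}$ increase along this chain. Hence $\partial D\subseteq b_{y_l}$, which is complete, and Lemma 1 applies. □

**Proof of Theorem 6.** We first factorize the weight of an admissible $N$. Put

$$\rho(a)=\frac{\psi(a+v)}{\psi(a)}=\prod_{b\subseteq a}\xi(b+v).$$

Grouping the nonempty complete subsets of $N$ by their last node gives

$$\frac{\gamma_0(H+N)}{\gamma_0(H)}=\rho(\emptyset)\prod_{x\in N}\frac{\rho(N\cap b_x)}{\rho(N\cap s_x)}.$$

The cliques of $H+N$ are the cliques of $H$ not contained in $N$, together with the sets $d+v$ for the cliques $d$ of $H[N]$. If $N=\emptyset$, we take $d=\emptyset$. A clique of $H$ with last node $x$ equals $b_x$, and a clique of $H[N]$ with last node $x$ equals $N\cap b_x$.

For $x\in N$, the set $b=N\cap b_x$ fails to be a clique of $H[N]$ exactly when $x$ has an active child $y$ with $b\subseteq s_y$. Indeed, a node of $N\setminus b$ adjacent to all of $b$ lies in $C_y$ for some child $y$, and then $b\subseteq\partial C_y=s_y$. Conversely, given such a child, Lemma 2 applied in $H+N$ to $C_y$ and $b+v$ provides a node of $N\cap C_y$ adjacent to all of $b$.

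For $a\subseteq s_x$, let $f_x(a)$ be $\rho(a+x)/\rho(a)$, divided by $\lambda(b_x)$ in the case where $a=s_x$ and $b_x$ is a clique of $H$. The division is valid because $\gamma(H)>0$. For $x\in N$, let $t_x(N)$ be $f_x(N\cap s_x)$, multiplied by $\lambda((N\cap b_x)+v)$ in the case where no active child $y$ of $x$ has $N\cap b_x\subseteq s_y$. By (1),

$$\frac{\gamma(H+N)}{\gamma(H)}=\rho(\emptyset)\,\lambda(\{v\})^{\mathbf 1\{N=\emptyset\}}\prod_{x\in N}t_x(N).\tag{11}$$

At the nodes of $C_x$, both these factors and the condition of Lemma 5 depend only on $N\cap(s_x\cup C_x)$. For $a\subseteq s_x$, define

$$W_x(a)=\sum_{N'}\prod_{z\in N'}t_z(a\cup N'),$$

where $N'$ ranges over the nonempty subsets of $C_x$ for which $a\cup N'$ satisfies the condition of Lemma 5 at every node of $C_x$. For $b\subseteq b_x$, with $y$ ranging over the children of $x$, put

$$U_x(b)=\prod_{y:\,s_y\subsetneq b}\big(1+W_y(s_y)\big),\qquad E_x(b)=\prod_{y:\,s_y=b}\big(1+W_y(s_y)\big),\qquad S_x(b)=\sum_{y:\,s_y\supsetneq b}W_y(b).$$

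Suppose that $N\cap b_x=b$. By Lemma 5, the children with $s_y\subseteq b$ may be active independently, at most one child with $s_y\supsetneq b$ is active, and all other children are inactive. If $x\notin N$, there are no children of the first sort, since $x\in s_y$. Separating the cases $x\notin N$ and $x\in N$, and writing $b=a+x$, we obtain

$$W_x(a)=S_x(a)+f_x(a)\,U_x(b)\Big[\lambda(b+v)+E_x(b)\big(1+S_x(b)\big)-1\Big].\tag{12}$$

In the bracket, $\lambda(b+v)$ covers the case where no child with $s_y\supseteq b$ is active. The remainder covers the case where at least one is. By (11),

$$\Gamma(H)=\rho(\emptyset)\Big[\lambda(\{v\})+\prod_{\text{roots }y}\big(1+W_y(\emptyset)\big)-1\Big].\tag{13}$$

We evaluate (12) from the leaves upwards. A child $y$ contributes to at most $2^{|s_y|}$ entries of $E_x$ and $S_x$, and each entry is located in $O(\omega(H))$ steps. The products $\prod_{b'\subseteq b}E_x(b')$, for all $b\subseteq b_x$, are found with $|b_x|2^{|b_x|}$ multiplications by treating one coordinate at a time (Yates' algorithm). Dividing by $E_x(b)\ge1$ gives $U_x(b)$. Since $\kappa(H)=1+\sum_x2^{|s_x|}\le m2^{\omega(H)}$, the total cost is $O(\omega(H)\kappa(H))$. Formula (11) then evaluates $Q_m^\circ$.

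To sample, go through (13) and (12) from the roots downwards, choosing each case in proportion to its weight. Where at least one factor of a product has to be active, first draw the earliest active factor and then draw the later ones independently. The cost at $x$ is $O(\omega(H))$ for $x$ and for each of its children. This proves I.

Every complete set $a$ is admissible, and $a+v$ is a clique of $H+a$. For positive potentials, $\Gamma(H)$ is therefore strictly increasing in each of the $\kappa(H)$ numbers $\varphi(a+v)$. Each of them must be read, which proves II.

Finally, take any pair of kernels as in III. Given $g(T)=H$, the tree $T$ is uniform. By the support condition, the conditional mean of (7) is

$$\frac1{\gamma(H)}\sum_{T_+}F_{m+1}(T_+)\sum_{T:\,g(T)=H}R_m(T_+,T)=\Gamma(H),$$

because the inner sum is one if $g(T_+)$ extends $H$, and zero otherwise. The variance of (7) is thus at least that of $\Gamma(g(T))$. For the lift of $Q^\circ_m$ with our reversed kernel, (7) equals $\Gamma(g(T))$. This proves III. □
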